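# How Much Can Meta-Learning Add to Linear Preference Alignment? Sharp Bounds for Small Task Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2026) analyze model-agnostic meta-learning (MAML) for RLHF with linear rewards and for DPO with log-linear policies. They assume that task gradients have variance at most $\sigma^2$, and bound the error of first-order MAML with inner step size $\alpha$ by $O(\alpha\sigma)$. We determine how far this can be improved when the variance bound holds at every parameter. For normalized features, fixed $\alpha\le1$ and a fixed curvature lower bound $\mu<1/4$, the worst-case limiting error as $\sigma\to0$ is

$$(1+o(1))\,\frac{K\alpha\,\sigma^2\ln(1/\sigma)}{2\mu(1-\alpha\mu)} .$$

Here $K=2/\pi^2$ for RLHF, and $K=1/\pi$ for DPO with an arbitrary reference policy.

We also bound what any initialization can gain over multitask training. The largest relative reduction in mean squared distance to the task optima is $(1+o(1))(K\sigma\ln(1/\sigma)/\mu)^2$. For small $\sigma$ and bounded task optima, no initialization is more than one population gradient step ahead during the first $c\ln(1/\sigma)$ steps, and the order of this horizon is optimal. The upper bounds are dimension-free. The matching examples have two tasks and one parameter.

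## 1 Introduction

Preference data is scarce in most languages. Lin et al. [1] treat languages as tasks and use MAML [2] to learn an initialization for a reward model or for a DPO policy [4]. Their Theorems 4.3 and 4.6 place the output of first-order MAML within $O(\alpha\sigma)$ of the meta-optimum, a rate inherited from Fallah et al. [3]. Their Theorem E.3 expresses the advantage over multitask training through a task-geometry parameter $\Phi$. They identify small $\sigma$ as the regime that motivates the method.

This leaves two questions. Is $\alpha\sigma$ the true error? And how large can the advantage over multitask training be?

Both answers depend on how much the task *Hessians* differ. The assumptions of [1] appear to leave this free. We show that for Bradley–Terry losses they do not. The loss gradients extend analytically to complex parameters, so gradients that agree within $\sigma$ force Hessians that agree within $O(\sigma\ln(1/\sigma))$.

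For linear rewards and log-linear policies, under the assumptions in Section 3, our contributions are the following.

- We bound Hessian variance by gradient variance, without dependence on the dimension (Theorem 4.1).
- We improve the limiting error of first-order MAML from order $\alpha\sigma$ to order $\alpha\sigma^2\ln(1/\sigma)$ for small $\sigma$ (Theorem 4.2 and Proposition 4.3).
- We bound the advantage of every initialization over multitask training, both in distance and in population gradient steps (Theorems 4.4 and 4.5).
- We construct examples that attain the leading constants as $\sigma\to0$, and the order of the step horizon (Section 5).

## 2 Preliminaries

**Preference losses.** Let $s(z)=1/(1+e^{-z})$. A task $\tau$ is a distribution $\mathcal D^\tau$ of pairs $(v,J)\in\mathbb R^d\times\mathbb R$, with loss

$$\mathcal L_\tau(\theta)=-\mathbb E_{(v,J)\sim\mathcal D^\tau}\ln s(\theta^\top v-J).$$

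In RLHF, $v=\psi(x,y_w)-\psi(x,y_\ell)$ is the feature difference between the winning and losing responses, and $J=0$. In DPO, $v$ is $\beta$ times this difference, and $J=\beta\ln[\pi^{\rm SFT}(y_w|x)/\pi^{\rm SFT}(y_\ell|x)]$. We assume $|J|\le J_0$ for some finite $J_0$, which does not enter our upper bounds. Set

$$K=2/\pi^2\ \text{ for RLHF},\qquad K=1/\pi\ \text{ for DPO}.$$

**Normalization.** We take $\|v\|\le1$. In [1] one has $\|v\|\le R$, with $R=2$ for RLHF and $R=2\beta$ for DPO. To convert, replace their $(v,\theta,\sigma,\mu,\alpha,\eta)$ by $(v/R,\,R\theta,\,\sigma/R,\,\mu/R^2,\,R^2\alpha,\,R^2\eta)$.

**Derivatives.** Write $g_\tau=\nabla\mathcal L_\tau$ and $H_\tau=\nabla^2\mathcal L_\tau$. Their means over tasks are $\bar g$ and $\bar H$, and their deviations are

$$\delta_\tau=g_\tau-\bar g,\qquad \Delta_\tau=H_\tau-\bar H.$$

Since $|s''|\le s'\le1/4$, we have the standard bounds (see [5])

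$$\|g_\tau\|\le1,\quad 0\preceq H_\tau\preceq \tfrac14I,\quad \|H_\tau(\theta)-H_\tau(\theta')\|\le\|\theta-\theta'\|,\quad H_\tau(\theta')\succeq e^{-\|\theta-\theta'\|}H_\tau(\theta). \tag{1}$$

Unless stated otherwise, $\mathbb E$ averages over tasks.

## 3 Preference alignment with similar tasks

Fix an inner step size $0<\alpha\le1$. Define

$$\mathcal L_M(\theta)=\mathbb E\,\mathcal L_\tau(\theta-\alpha g_\tau(\theta)),\qquad G(\theta)=\mathbb E\,g_\tau(\theta-\alpha g_\tau(\theta)).$$

We compare three initializations.

- The *multitask* solution $\theta_0$ minimizes $\mathbb E\mathcal L_\tau$.
- A *MAML* solution $\theta_M$ is any stationary point of $\mathcal L_M$. This includes all its minimizers.
- The *first-order MAML* solution $\theta_F$ is a zero of $G$.

**Assumption 3.1 (Task variance).** For every $\theta\in\mathbb R^d$, $\mathbb E\|\delta_\tau(\theta)\|^2\le\sigma^2$, where $0<\sigma\le e^{-2}$.

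**Assumption 3.2 (Curvature).** The minimizer $\theta_0$ exists, and $H_\tau(\theta_0)\succeq\mu I$ for all $\tau$, where $\mu>0$.

**Assumption 3.3 (Task optima).** Each $\mathcal L_\tau$ has a minimizer $\theta_\tau$ with $\|\theta_\tau-\theta_0\|\le B_0$, and $H_\tau\succeq\mu I$ on the segment $[\theta_0,\theta_\tau]$.

Assumption 3.1 is the variance assumption of [1, 3], for small $\sigma$. Remark 4.6 weakens it to a neighborhood. The other two follow from the coverage and reference-ratio conditions of [1] when the optima lie in their parameter ball. In our units, the step sizes used in the proofs of [1] satisfy $\alpha\le4\mu\le1$, so our range contains theirs.

Throughout, we write

$$\Lambda=\ln\frac1\sigma,\qquad \omega=\frac{K}{1-1/\Lambda}\ln\frac{16e\Lambda^2}{\sigma}=K\Lambda+O(\ln\Lambda).$$

Note that $\omega\ge1$.

## 4 Theoretical analysis

### 4.1 Gradient variance controls Hessian variance

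**Theorem 4.1.** *Suppose Assumption 3.1 holds. For every $\theta$, every unit vector $u$, and all symmetric matrices $0\preceq W_\tau\preceq\lambda I$,*

$$\mathbb E\|\Delta_\tau(\theta)u\|^2\le\omega^2\sigma^2,\qquad \big\|\mathbb E[\Delta_\tau(\theta)W_\tau\delta_\tau(\theta)]\big\|\le\tfrac12\lambda\omega\sigma^2 .$$

*Proof.* See Appendix A. ∎

Strong convexity and Lipschitz Hessians do not suffice for this conclusion. Two equally likely tasks with gradients $\mu\theta\pm\sigma\sin(\theta/\sqrt\sigma+\pi/4)$ have both properties for small $\sigma$, and they satisfy Assumption 3.1. Yet $\mathbb E[\Delta_\tau\delta_\tau]=\sigma^{3/2}/2$ at the origin.

### 4.2 Convergence of MAML-RLHF and MAML-DPO

**Main result.** Define

$$\rho=\frac{\alpha\omega\sigma^2}{\mu},\qquad \mathcal E=\frac{K\alpha\sigma^2\Lambda}{2\mu(1-\alpha\mu)}.$$

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold and $\rho<1/30$. Then $G$ has a unique zero $\theta_F$, and $\mathcal L_M$ has a minimizer. The following hold for every stationary point $\theta_M$.*

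*(a) We have $\|\theta_F-\theta_0\|\le10\rho$ and $\|\theta_M-\theta_0\|\le30\rho$. Moreover, $\|\nabla\mathcal L_M(\theta_F)\|\le\sqrt2\,\alpha\omega\sigma^2$.*

*(b) For fixed $\alpha$ and $\mu$, as $\sigma\to0$, uniformly over dimensions and task distributions,*

$$\|\theta_F-\theta_M\|\le(1+o(1))\,\mathcal E,\qquad \|\theta_F-\theta_0\|\le(1+o(1))\,\mathcal E .$$

*Proof.* See Appendix B.1. ∎

In our units, the bounds of [1] are $O(\alpha\sigma/\mu)$ for RLHF and $O(\alpha\sigma/\mu^3)$ for DPO. Part (a) gives $\|\theta_F-\theta_M\|=O(\alpha\sigma^2\Lambda/\mu)$ for both. When $\alpha\le4\mu$, the condition $\rho<1/30$ only requires $\sigma$ to be below an absolute constant.

The distance $\|\theta_F-\theta_M\|$ is the limiting error of the stochastic first-order algorithm in [1]. That algorithm samples $B$ tasks per iteration. It adapts each on $D_{\rm in}$ i.i.d. comparisons and evaluates the adapted gradient on an independent outer sample. It then moves against the average of these gradients with step size $\eta$. Its output $\hat\theta$ is chosen uniformly from the first $T$ iterates.

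**Proposition 4.3.** *Under the hypotheses of Theorem 4.2, suppose $\eta\le\mu/100$ and $\alpha^2/D_{\rm in}\le\mu/100$. From any starting point $\theta^{(1)}$, the expectation of $\|\hat\theta-\theta_F\|$ is at most $Q+\sqrt Q$, where*

$$Q=C\left(\frac{\|\theta^{(1)}-\theta_F\|^2}{\eta\mu T}+\frac{\eta}{\mu B}+\frac{\alpha^4}{\mu^2D_{\rm in}^2}\right)$$

*and $C$ is an absolute constant.*

*Proof.* See Appendix B.2. ∎

Making this term negligible against $\mathcal E$ takes more iterations and samples than [1] prescribes. Our improvement concerns the accuracy that the algorithm can reach.

### 4.3 Adaptation compared with multitask training

Lin et al. assess an initialization through $D(\theta)^2=\mathbb E\|\theta-\theta_\tau\|^2$. They convert an improvement over $\theta_0$ into a saving of $(\eta\mu)^{-1}\ln[D(\theta_0)^2/D(\theta)^2]$ steps. The next theorem bounds this ratio for every initialization.

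**Theorem 4.4.** *Under Assumptions 3.1–3.3,*

$$\inf_\theta D(\theta)^2\ \ge\ \left[1-\frac{(\omega+8\sqrt\omega)^2\sigma^2}{\mu^2}\right]D(\theta_0)^2 .$$

*Proof.* See Appendix C.1. ∎

For fixed $\eta$ and $\mu$, the saving is therefore $O(\sigma^2\Lambda^2)$ steps. That saving is a difference of two sufficient step counts, so we also compare the actual iterates. Let

$$U_\tau(\theta)=\theta-\eta g_\tau(\theta),\qquad e_t(\theta)=\big(\mathbb E\|U_\tau^t(\theta)-\theta_\tau\|^2\big)^{1/2}.$$

**Theorem 4.5.** *Fix $\mu$, $B_0$ and $0<\eta<4$, and put $q=1-\eta/4$. There is $\sigma_0>0$, depending only on these parameters, such that Assumptions 3.1–3.3 with $\sigma\le\sigma_0$ imply*

$$e_{t+1}(\theta_0)\le e_t(\theta)\qquad\text{for all }\theta\in\mathbb R^d\text{ and all integers }0\le t\le\frac{\ln(1/\sigma)}{4\ln(1/q)} .$$

*Proof.* See Appendix C.2. ∎

The competitor $\theta$ may depend on $t$ and on the whole task distribution. Within this horizon, one extra gradient step from the multitask solution matches every single learned initialization.

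**Remark 4.6 (A local variance bound).** Suppose the variance bound is known only on a ball of radius $r\le1$ about $\theta$. Then Theorem 4.1 holds at $\theta$ with $\omega$ replaced by $C\Lambda/r$, for an absolute constant $C$ (Appendix A.2). Theorems 4.4 and 4.5 need this only at $\theta_0$. The distance bounds in Theorem 4.2(a) need it only at $\theta_0$ and $\theta_M$. Their orders in $\sigma$ are thus unchanged, with constants that also depend on $r$.

## 5 Matching examples

Call an instance *well specified* if each task labels its comparisons by the Bradley–Terry model at a parameter of the model class.

**Theorem 5.1.** *Fix RLHF or DPO, $\alpha\in(0,1]$, $\mu\in(0,1/4)$ and $\varepsilon\in(0,1)$. For every sufficiently small $\sigma$ there are two well-specified instances, each with $d=1$ and two equally likely tasks. They satisfy Assumptions 3.1–3.3 with $B_0=1$, and have coverage $\mathbb E_{\mathcal D^\tau}v^2\ge4\mu$ and optima in $[-1,1]$. For DPO, $J_0$ is independent of $\sigma$.*

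*(a) In the first instance, $\theta_F$ lies between $\theta_0$ and $\theta_M$, and*

$$|\theta_F-\theta_M|\ge(1-\varepsilon)\mathcal E,\qquad|\theta_F-\theta_0|\ge(1-\varepsilon)\mathcal E .$$

*(b) In the second, $\mathbb E\Delta_\tau(\theta_0)^2\ge(1-\varepsilon)(K\sigma\Lambda)^2$. Moreover, with $\zeta=2\alpha\mu/(1-\alpha\mu)$,*

$$1-\frac{\inf_\theta D(\theta)^2}{D(\theta_0)^2}\ge(1-\varepsilon)\Big(\frac{K\sigma\Lambda}\mu\Big)^2,\qquad 1-\frac{D(\theta_M)^2}{D(\theta_0)^2}\ge(1-\varepsilon)\,\zeta(2-\zeta)\Big(\frac{K\sigma\Lambda}\mu\Big)^2 .$$

*Proof.* See Appendix D.1. ∎

The logarithm and the leading constants in Theorems 4.2(b) and 4.4 are therefore optimal. In the second instance, MAML achieves a constant fraction of the best possible gain.

**Remark 5.2 (The reference policy).** If the DPO reference policy is itself log-linear in $\psi$, then $J=\theta_{\rm SFT}^\top v$. Translating $\theta$ reduces this case to RLHF. Allowing an arbitrary reference policy thus multiplies the normalized worst-case error by $\pi/2$ asymptotically.

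**Proposition 5.3.** *For each $0<\eta<4$ there is $C$ with the following property. For all small $\sigma$, some well-specified RLHF instance with $d=1$ and two tasks satisfies Assumptions 3.1–3.3 with $\mu=1/12$ and $B_0=1$, and has $e_t(1)<e_{t+1}(\theta_0)$ for all $t\ge C\ln(1/\sigma)$.*

*Proof.* See Appendix D.2. ∎

## 6 Related work

Fallah et al. [3] proved the $O(\alpha\sigma)$ stationarity bound for first-order MAML on which [1] builds. They demonstrate a nonzero bias with quadratics of different Hessians, which admit no uniform variance bound. Mishchenko et al. [6] analyze the method against a Moreau-envelope objective, again with an error linear in the task standard deviation. Beikmohammadi et al. [7] exhibit a $\Theta(\alpha)$ residual meta-gradient in federated reinforcement learning. Our results determine the dependence on $\sigma$ for preference losses.

Nichol et al. [8] observed by Taylor expansion that the leading MAML correction is twice the first-order one. Collins et al. [9] showed for linear regression that MAML's gains require tasks of different hardness. The closest precedent for Theorem 4.1 is the observation of Patel et al. [10] that quadratics with uniformly close gradients have equal Hessians. For general losses, that literature treats Hessian similarity as a separate assumption [10, 11].

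The analytic tools are classical. Lemma A.1 is a version, with remainder, of the interpolation proof of Bernstein's inequality [13]. Osipenko [12] studies derivative inequalities for functions analytic in a strip. Our DPO example uses the inversion formula for convolution with the logistic kernel [14]. Möbius inversion of related kernels appears in physics [15].

## 7 Conclusion

For linear preference models with uniformly small task variance, we determined the worst-case limiting error of first-order MAML and the largest gain in distance that any initialization can achieve over multitask training. Both are quadratic in $\sigma$ up to logarithms.

The adaptation results concern population gradients, and the sharp constants concern $\sigma\to0$ with $\alpha$ and $\mu$ fixed. The DPO constant is a supremum over $J_0$, and we do not determine it for each fixed $J_0$. Our results do not contradict the language-model experiments in [1]. They show that an explanation of large early gains over multitask training must use something outside this regime, such as task variance that is large relative to curvature, feature learning, or sampling noise during adaptation.

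## Appendix A. Variance of the Task Hessians

### A.1 Proof of Theorem 4.1

**Step 1: A complex curve that avoids the poles of $s$.** Define

$$\gamma(w)=\theta+wu\quad\text{(DPO)},\qquad \gamma(w)=\theta\cosh(w/\pi)+\pi u\sinh(w/\pi)\quad\text{(RLHF)}.$$

Both curves are real for real $w$, with $\gamma(0)=\theta$ and $\gamma'(0)=u$. Let $0<\epsilon\le1/2$, $|\operatorname{Im}w|\le(1-\epsilon)/K$ and $z=v^\top\gamma(w)-J$. We claim that

$$|\operatorname{Re}z|\ge\epsilon^2\quad\text{or}\quad|\operatorname{Im}z|\le\pi-\epsilon^2. \tag{2}$$

For DPO the second alternative always holds.

For RLHF write $w/\pi=t+iy$, $b=v^\top\theta$ and $c=\pi v^\top u$. Then $z=X\cos y+iY\sin y$, where

$$X=b\cosh t+c\sinh t,\qquad Y=b\sinh t+c\cosh t,\qquad Y^2-X^2=c^2-b^2\le\pi^2 .$$

Since $|y|\le(1-\epsilon)\pi/2$, we have $\cos y\ge\epsilon$. If $|X|\ge\epsilon$, the first alternative holds. Otherwise

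$$(\operatorname{Im}z)^2\le(\pi^2+\epsilon^2)(1-\epsilon^2)\le(\pi-\epsilon^2)^2,$$

because $\pi^2-1\ge2\pi$. This proves (2).

The two alternatives give $|1+e^z|\ge1-e^{-\epsilon^2}$ and $|1+e^z|\ge\sin(\epsilon^2)$ respectively. Both bounds are at least $\epsilon^2/2$. Since $g_\tau=-\mathbb E_{\mathcal D^\tau}[v/(1+e^z)]$, the function $\delta_\tau(\gamma(w))$ is holomorphic for $|\operatorname{Im}w|<1/K$. Taking $\epsilon=1/\Lambda$ gives

$$\|\delta_\tau(\gamma(w))\|\le M:=4\Lambda^2\qquad\text{for }|\operatorname{Im}w|\le\ell:=(1-1/\Lambda)/K .$$

**Step 2: The derivative bounds.** Put $a=\ell^{-1}\ln(4M/\sigma)$. Then

$$\omega=a+1/\ell,\qquad \sinh(a\ell)\ge M/\sigma,\qquad \sinh(2a\ell)\ge4M^2/\sigma^2.$$

Take real vectors $y_\tau$ with $\mathbb E\|y_\tau\|^2\le1$. The function $f(w)=\mathbb E[y_\tau^\top\delta_\tau(\gamma(w))]$ is bounded by $\sigma$ on $\mathbb R$ and by $M$ on the strip. Lemma A.1 gives $|\mathbb E[y_\tau^\top\Delta_\tau u]|\le\omega\sigma$. Choosing $y_\tau$ proportional to $\Delta_\tau u$ proves the first bound.

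For the second, take

$$f(w)=\mathbb E\big[\delta_\tau(\gamma(w))^\top W_\tau\delta_\tau(\gamma(w))\big]-\lambda\sigma^2/2,$$

with no complex conjugation. It is bounded by $\lambda\sigma^2/2$ on $\mathbb R$ and by $2\lambda M^2$ on the strip. Lemma A.1 with $2a$ in place of $a$ gives $|f'(0)|\le\lambda\omega\sigma^2$. Finally, $f'(0)=2u^\top\mathbb E[\Delta_\tau W_\tau\delta_\tau]$, and $u$ is arbitrary. ∎

### A.2 Proof of Remark 4.6

Use $\gamma(w)=\theta+wu$ and the first function $f$ of Step 2. It is holomorphic and bounded by an absolute constant on $|w|\le2$. Its Taylor polynomial $p$ of degree $N=\lceil2\Lambda\rceil$ therefore satisfies $|f-p|\le C2^{-N}\le C\sigma$ on $[-1,1]$. Hence $|p|\le(C+1)\sigma$ on $[-r,r]$.

Bernstein's polynomial inequality, $|p'(0)|\le(N/r)\max_{[-r,r]}|p|$, gives the first bound. The second follows by Cauchy–Schwarz after doubling the constant. ∎

### A.3 Technical Lemma

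**Lemma A.1.** *Let $f$ be holomorphic on a neighborhood of the strip $|\operatorname{Im}w|\le\ell$. Suppose $|f|\le M$ on the strip and $|f|\le A$ on $\mathbb R$. Then, for every $a>0$,*

$$|f'(0)|\le aA+\frac{M}{\ell\sinh(a\ell)} .$$

*Proof.* Integrate $f(w)/(w^2\cos aw)$ around the rectangle with sides $\operatorname{Im}w=\pm\ell$ and $\operatorname{Re}w=\pm N\pi/a$. On the vertical sides $|\cos aw|\ge1$, so their contribution vanishes as the integer $N\to\infty$. On the horizontal sides $|\cos aw|\ge\sinh(a\ell)$. After division by $2\pi$, these two sides contribute at most $M/(\ell\sinh a\ell)$.

The residue at $0$ is $f'(0)$. The other poles are $w_k=(k+\frac12)\pi/a$ for $k\in\mathbb Z$, with residues $\pm f(w_k)/(aw_k^2)$. Since $\sum_k1/(aw_k^2)=a$, the claim follows. ∎

## Appendix B. Convergence of First-Order MAML

### B.1 Proof of Theorem 4.2

Write $g_\tau^+$ and $H_\tau^+$ for $g_\tau$ and $H_\tau$ evaluated at $\theta-\alpha g_\tau(\theta)$. By (1),

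$$\|g_\tau^+\|\le\|g_\tau\|,\qquad\|g^+_\tau-g_\tau\|\le\tfrac14\|g_\tau\|,\qquad\|g_\tau^+-(I-\alpha H_\tau)g_\tau\|\le\tfrac12\alpha^2\|g_\tau\|^2. \tag{3}$$

The chain rule gives

$$\nabla G=\mathbb E[H_\tau^+(I-\alpha H_\tau)],\qquad \nabla\mathcal L_M=\mathbb E[(I-\alpha H_\tau)g_\tau^+]=(I-\alpha\bar H)G-\alpha\,\mathbb E[\Delta_\tau g_\tau^+]. \tag{4}$$

**Step 1: Monotonicity.** By (1), $H_\tau H_\tau^+H_\tau\preceq H_\tau/16\preceq eH_\tau^+/16$. Cauchy–Schwarz for the form $H_\tau^+$ then gives $|u^\top H_\tau^+H_\tau u|\le\frac{\sqrt e}4u^\top H_\tau^+u$. Since $(1-\sqrt e/4)/e>1/5$,

$$u^\top\nabla G(\theta)u\ge\tfrac15u^\top\bar H(\theta)u\ge\tfrac\mu5e^{-\|\theta-\theta_0\|}\|u\|^2. \tag{5}$$

As $\bar g(\theta_0)=0$, (3) gives

$$\big\|G(\theta_0)+\alpha\mathbb E[\Delta_\tau\delta_\tau](\theta_0)\big\|\le\alpha^2\sigma^2/2. \tag{6}$$

By Theorem 4.1, $\|G(\theta_0)\|\le\mu\rho$. Integrating (5) along a ray with unit direction $u$ yields

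$$\langle G(\theta_0+ru),u\rangle\ge\tfrac\mu{10}\min(r,1)-\mu\rho. \tag{7}$$

Thus $G$ points outward on the unit sphere about $\theta_0$, and it has a zero by Brouwer's theorem. The zero is unique by (5) and lies within $10\rho$ of $\theta_0$ by (7).

The function $\mathbb E\mathcal L_\tau$ is convex with a unique minimizer, so it is coercive. Since $\mathcal L_M\ge\mathbb E\mathcal L_\tau-1$, the meta-objective has a minimizer.

**Step 2: Part (a).** At a zero of $G$ or of $\nabla\mathcal L_M$, (3) and (4) imply

$$\|\bar g\|\le\tfrac12\mathbb E\|g_\tau\|\le\tfrac12(\|\bar g\|+\sigma).$$

Hence $\mathbb E\|g_\tau\|^2\le2\sigma^2$ there. Testing against unit vectors and using Theorem 4.1 gives $\|\mathbb E[\Delta_\tau g_\tau^+]\|\le\sqrt2\omega\sigma^2$.

At $\theta_F$, (4) now gives the gradient bound. At $\theta_M$ it gives $\|G(\theta_M)\|\le\frac43\sqrt2\,\mu\rho\le2\mu\rho$. Then (7) yields $\|\theta_M-\theta_0\|\le30\rho$.

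**Step 3: Part (b).** Let $H_0=\bar H(\theta_0)$. On the ball of radius $30\rho$ about $\theta_0$, we have $\|\bar g\|=O(\rho)$ and $\mathbb E\|g_\tau\|=O(\sigma)$. Theorem 4.1 gives $\|\mathbb E\Delta_\tau^2\|\le\omega^2\sigma^2$. Hence, by (1) and (4),

$$\nabla G=H_0(I-\alpha H_0)+o(1)$$

in operator norm, uniformly on this ball.

Integrate this from $\theta_0$ to $\theta_F$ and use (6). Then integrate it from $\theta_F$ to $\theta_M$ and use (3) and (4). This gives

$$\theta_F-\theta_0=\alpha\big[H_0^{-1}(I-\alpha H_0)^{-1}+o(1)\big]\big(\mathbb E[\Delta_\tau\delta_\tau](\theta_0)+O(\sigma^2)\big), \tag{8}$$

$$\theta_M-\theta_F=\alpha\big[H_0^{-1}(I-\alpha H_0)^{-2}+o(1)\big]\big(\mathbb E[\Delta_\tau(I-\alpha H_\tau)\delta_\tau](\theta_M)+O(\sigma^2)\big). \tag{9}$$

In (9) we absorbed the term $\mathbb E[\Delta_\tau(I-\alpha H_\tau)]\bar g$, which is $O(\omega\sigma\rho)=o(\sigma^2)$.

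The functions $x(1-\alpha x)$ and $x(1-\alpha x)^2$ increase on $[0,1/4]$. The two leading matrices therefore have norms at most $1/[\mu(1-\alpha\mu)]$ and $1/[\mu(1-\alpha\mu)^2]$.

Apply Theorem 4.1 to (8) with $W_\tau=I$. Apply it to (9) with the fixed matrices $W_\tau=I-\alpha H_\tau(\theta_M)$, for which we may take $\lambda=1-\alpha\mu+o(1)$. Both distances are at most $(1+o(1))\mathcal E$. ∎

### B.2 Proof of Proposition 4.3

In this proof, expectations are over the randomness of the algorithm. Put $x=\theta-\theta_F$ and $\Psi(x)=\min(\|x\|,\|x\|^2)$. Since $\bar H(\theta_F)\succeq\mu I/2$, (1) and the first inequality in (5) give $\langle G(\theta),x\rangle\ge\mu\Psi(x)/20$. Also, $\|G(\theta)\|^2\le\min(1,\|x\|^2)\le\Psi(x)$.

Condition on the current iterate. The update direction has variance at most $1/B$. By Taylor expansion and unbiasedness of the inner gradient, its mean is within $b:=\alpha^2/D_{\rm in}$ of $G(\theta)$. The next error $x'$ therefore satisfies

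$$\mathbb E\|x'\|^2\le\|x\|^2-\tfrac{\eta\mu}{10}\Psi(x)+2\eta b\|x\|+\eta^2\big(2\Psi(x)+2b^2+1/B\big).$$

Because $b\le\mu/100$, we have $2b\|x\|\le\mu\Psi(x)/50+50b^2/\mu$. Together with $\eta\le\mu/100$, this gives

$$\mathbb E\|x'\|^2\le\|x\|^2-\tfrac{\eta\mu}{20}\Psi(x)+51\eta b^2/\mu+\eta^2/B .$$

Summing over iterations gives $\mathbb E\Psi(\hat\theta-\theta_F)\le Q$. The result follows from $\|x\|\le\Psi(x)+\sqrt{\Psi(x)}$ and Jensen's inequality. ∎

## Appendix C. Analysis of the Adaptation Phase

Here $H_\tau$, $\Delta_\tau$ and $\delta_\tau$ are evaluated at $\theta_0$. Write $H_0=\bar H(\theta_0)$ and $D=D(\theta_0)$.

### C.1 Proof of Theorem 4.4

Let $x=\theta_\tau-\theta_0$, and let $\tilde H_\tau$ be the average Hessian of $\mathcal L_\tau$ on $[\theta_0,\theta_\tau]$. Then $\tilde H_\tau x=-\delta_\tau$. Hence $\|x\|\le\|\delta_\tau\|/\mu$ and $D\le\sigma/\mu$.

Fix a unit vector $u$, and put $w=H_0^{-1}u$ and $Z=w^\top(H_0-\tilde H_\tau)x$. Since $\mathbb E\delta_\tau=0$, we have $u^\top\mathbb Ex=\mathbb EZ$.

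**Tasks with $\|x\|>1$.** Here $|Z|=|u^\top x+w^\top\delta_\tau|\le2\|\delta_\tau\|\|x\|/\mu$. These tasks contribute at most $2\sigma D/\mu$ to $\mathbb E|Z|$.

**Tasks with $\|x\|\le1$.** Write $Z=-w^\top\Delta_\tau x+w^\top(H_\tau-\tilde H_\tau)x$. By Theorem 4.1, the first term contributes at most $\omega\sigma D/\mu$. For the second, (1) and $H_0\succeq\mu I$ give

$$\pm(H_\tau-\tilde H_\tau)\preceq2\|x\|H_\tau,\qquad x^\top H_\tau x\le e\|\delta_\tau\|\|x\|,\qquad w^\top H_\tau w\le\frac{1+\|\Delta_\tau w\|}\mu .$$

Using $\|x\|\le\min(1,\|\delta_\tau\|/\mu)$, we obtain

$$|w^\top(H_\tau-\tilde H_\tau)x|\le2\|x\|\sqrt{(w^\top H_\tau w)(x^\top H_\tau x)}\le4\|x\|\left(\frac{\|\delta_\tau\|^2}{\mu^2}+\frac{\|\Delta_\tau w\|\|\delta_\tau\|}{\mu}\right)^{1/2}.$$

By Cauchy–Schwarz and Theorem 4.1, this contributes at most $4\sqrt{1+\omega}\,\sigma D/\mu$.

Adding the three contributions and using $\omega\ge1$ gives

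$$\|\mathbb Ex\|\le(\omega+8\sqrt\omega)\,\sigma D/\mu. \tag{10}$$

The theorem follows from $\inf_\theta D(\theta)^2=D^2-\|\mathbb Ex\|^2$. ∎

### C.2 Proof of Theorem 4.5

Write $\|\cdot\|_{L^2}$ for the root mean square over tasks. Constants $C$ depend only on $\mu$ and $\eta$. Put

$$y=\theta-\theta_0,\qquad x_t=U_\tau^t(\theta_0)-\theta_\tau,\qquad z_t=U_\tau^t(\theta)-U_\tau^t(\theta_0).$$

Then $x_{t+1}=(I-\eta A_t)x_t$ and $z_{t+1}=(I-\eta A_t')z_t$, where $A_t$ and $A_t'$ are average Hessians on the corresponding segments. By (1),

$$q^t\|x_0\|\le\|x_t\|\le\|x_0\|,\qquad q^t\|y\|\le\|z_t\|\le\|y\|.$$

The two segments lie within $2\|x_0\|$ and $2\|x_0\|+\|y\|$ of $\theta_0$ respectively. These numbers therefore bound $\|A_t-H_\tau\|$ and $\|A_t'-H_\tau\|$. Also $A_t\succeq\mu e^{-2B_0}I$, so

$$e_{t+1}(\theta_0)\le(1-\eta\mu e^{-2B_0})\,e_t(\theta_0). \tag{11}$$

We may therefore assume $e_t(\theta)<e_t(\theta_0)$. Then $\|z_t\|_{L^2}\le2D$, and so $\|y\|\le2q^{-t}\sigma/\mu$.

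Let $P=I-\eta H_0$. For each $k$,

$$\mathbb Ex_{k+1}=P\,\mathbb Ex_k-\eta\,\mathbb E[(A_k-H_0)x_k],$$

$$z_{k+1}-P^{k+1}y=(I-\eta A_k')(z_k-P^ky)-\eta(A_k'-H_0)P^ky .$$

Apply Theorem 4.1 to a unit test vector in the first recursion, and to the deterministic vector $P^ky$ in the second. With (10), this gives

$$\|\mathbb Ex_t\|\le\|\mathbb Ex_0\|+\eta t(\omega\sigma+2D)D\le C(1+t)\omega\sigma D,$$

$$\|z_t-P^ty\|_{L^2}\le\eta t(\omega\sigma+2D+\|y\|)\|y\|\le Ctq^{-t}\omega\sigma\|y\| .$$

Since $D\|y\|\le q^{-2t}\|x_t\|_{L^2}\|z_t\|_{L^2}$, it follows that

$$|\mathbb E\langle x_t,z_t\rangle|\le\|\mathbb Ex_t\|\|y\|+D\|z_t-P^ty\|_{L^2}\le\chi\|x_t\|_{L^2}\|z_t\|_{L^2},$$

where $\chi=C(1+t)q^{-3t}\omega\sigma$. Completing the square gives

$$e_t(\theta)^2=\|x_t+z_t\|_{L^2}^2\ge(1-\chi^2)\,e_t(\theta_0)^2 .$$

In the stated range of $t$, we have $\chi\le C\Lambda^2\sigma^{1/4}\to0$. Comparing with (11) completes the proof. ∎

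## Appendix D. Construction of the Examples

We use the following labeling rule. Let $P$ be a distribution of pairs $(v,J)\in\mathbb R^2$, and let $\theta^*\in\mathbb R$. Draw $(v,J)\sim P$. Keep it with probability $s(v\theta^*-J)$, and otherwise replace it by $(-v,-J)$. The resulting task is well specified, and its gradient is

$$F(\theta)-F(\theta^*),\qquad\text{where }F(\theta)=\int v\,s(v\theta-J)\,dP. \tag{12}$$

To realize it in the model of [1], use one prompt for each $(v,J)$. Give the prompt two responses, with features $\pm v$ and reference log-odds $J/\beta$.

### D.1 Proof of Theorem 5.1

**Step 1: The tasks.** Fix a phase $x\in(0,1)$, and then $\xi>0$ small compared with $x$ and $\varepsilon$. Take $f$ and $m$ from Lemma D.1 below, and let $m=m^+-m^-$ be the Jordan decomposition. Set

$$A=e^{-(1+2\xi)n/K},\qquad\sigma=(1+\xi)A,\qquad\theta_0=x/n,\qquad p=\mu/s'(2/n).$$

Since $n$ is a real parameter, every small $\sigma$ arises, with $n\sim K\Lambda/(1+2\xi)$.

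Let $P_\pm$ consist of the measure $2Am^\pm$, an atom of mass $p$ at $(1,0)$, and the remaining mass at $(0,0)$. These are probability measures for large $n$, because $A\|m\|\to0$ and $p\to4\mu<1$.

Let $F_\pm$ be as in (12), let $\bar F=(F_++F_-)/2$, and define

$$g_\pm(\theta)=\bar F(\theta)-\bar F(\theta_0)\pm Af(\theta).$$

Each $g_\pm$ differs from $F_\pm$ by a constant. On $[-2/n,2/n]$ we have $\mu\le g_\pm'\le\mu+o(1)$. Also, $|g_\pm(\theta_0)|\le\sigma=o(1/n)$. So $g_\pm$ has a zero $\theta_\pm$ within $\sigma/\mu$ of $\theta_0$, and $g_\pm=F_\pm-F_\pm(\theta_\pm)$.

By (12), these are the gradients of two well-specified tasks. Their multitask solution is $\theta_0$, their variance is $A^2f^2\le\sigma^2$ everywhere, and their coverage is at least $p\ge4\mu$. All the required assumptions hold.

**Step 2: The three initializations.** At $\theta_0$ we have $\delta_\pm=\pm a$ and $\Delta_\pm=\pm b$, where

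$$a=Af(\theta_0)=\sigma(\sin x+O(\xi)),\qquad b=Af'(\theta_0)=K\sigma\Lambda(\cos x+O(\xi)).$$

Both are positive. The functions $\delta_\pm$ and $\Delta_\pm$ are Lipschitz by (1), and $|\theta_M-\theta_0|=o(\sigma)$ by Theorem 4.2(a). Their values at $\theta_M$ therefore agree with those at $\theta_0$ up to factors $1+o(1)$. Now (8) and (9) give

$$\theta_F-\theta_0\ \sim\ \theta_M-\theta_F\ \sim\ \frac{\alpha ab}{\mu(1-\alpha\mu)}. \tag{13}$$

For $x=\pi/4$, we have $ab=K\sigma^2\Lambda(\frac12+O(\xi))$. This proves (a).

**Step 3: The gain.** By the mean value theorem,

$$\theta_\pm-\theta_0=\frac{\mp a}{H_0\pm b+O(\sigma)},\qquad H_0=\bar H(\theta_0)\to\mu.$$

Let $\bar\theta=(\theta_++\theta_-)/2$. Since $b/\sigma\to\infty$ and $b\to0$, we obtain

$$D(\theta_0)\sim a/\mu,\qquad\bar\theta-\theta_0\sim ab/\mu^2.$$

We have $D(\theta)^2=D(\bar\theta)^2+(\theta-\bar\theta)^2$, so the best relative gain is $(1+o(1))b^2/\mu^2$. By (13), $\theta_M-\theta_0\sim\zeta(\bar\theta-\theta_0)$. Thus MAML achieves a fraction $1-(1-\zeta)^2+o(1)$ of that gain. Choosing $x$ with $\cos^2x>1-\varepsilon/2$ proves (b). ∎

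### D.2 Proof of Proposition 5.3

Use tasks with gradients $s(\theta)-\frac12$ and $\frac12(s(\theta)-s(1))$, drawn with probabilities $1-\sigma^2$ and $\sigma^2$. Both have the form (12). Their gradients differ by at most $1$, so Assumption 3.1 holds. Their optima are $0$ and $1$.

On $[0,1]$, the first task has curvature at least $1/6$, and the second has curvature in $[1/12,1/8]$. Gradient descent preserves this interval. For small $\sigma$ we have $\theta_0\in[0,1/2]$. Hence

$$e_t(1)\le(1-\eta/6)^t,\qquad e_{t+1}(\theta_0)\ge\tfrac\sigma2(1-\eta/8)^{t+1}.$$

The first bound is smaller than the second for all $t\ge C\ln(1/\sigma)$. ∎

### D.3 Technical Lemma

The lemma builds a fast oscillation from sigmoids while controlling the total variation $\|m\|$ of the weights.

**Lemma D.1.** *For each $\xi\in(0,1)$ there are $C$ and $J_0$ such that the following holds for all large real $n$. There is a signed measure $m$ on $(0,1]\times\{0\}$ for RLHF, or on $\{1\}\times[-J_0,J_0]$ for DPO, with $\|m\|\le Ce^{(1+\xi)n/K}$. For a suitable constant $c$, the function $f(\theta)=c+\int v\,s(v\theta-J)\,dm$ satisfies*

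$$\sup_{\mathbb R}|f|\le1+\xi,\qquad|f(x/n)-\sin x|\le2\xi,\qquad|f'(x/n)/n-\cos x|\le2\xi\qquad(0\le x\le1).$$

*Proof for DPO.* Let

$$h(\theta)=\sin(n\theta)\,e^{-\xi n\theta^2/\pi},\qquad\kappa(J)=\frac{h(J+i\pi)-h(J-i\pi)}{2\pi i}.$$

The function $\kappa$ is real. With the convention $\hat h(k)=\int h(x)e^{-ikx}dx$, a contour shift gives $\hat\kappa(k)=i\sinh(\pi k)\hat h(k)/\pi$. The logistic density $s'$ has transform $\pi k/\sinh(\pi k)$. Hence $s'*\kappa=h'$, and integrating from $-\infty$ gives $s*\kappa=h$.

Put $J_0^2=(1+\xi)\pi^2/\xi$. Then

$$|\kappa(J)|\le e^{\xi n(J_0^2-J^2)/\pi}\le e^{(1+\xi)\pi n}.$$

Let $m$ have density $\kappa$ on $[-J_0,J_0]$, and take $c=0$. The discarded total variation tends to zero, so $f-h$ and $f'-h'$ tend to zero uniformly. Finally, $|h|\le1$ on $\mathbb R$, and $h(x/n)\to\sin x$ in $C^1[0,1]$.

*Proof for RLHF.* Only dilations of the sigmoid are now available.

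**Step 1: A target function.** The map $w(z)=\pi\operatorname{arsinh}(z/\pi)$ sends $\Omega=\mathbb C\setminus\{iy:|y|\ge\pi\}$ conformally onto the strip $|\operatorname{Im}w|<\pi^2/2=1/K$. Define

$$\varphi(x)=\sin x\,\frac{\sin\xi x}{\xi x},\qquad h(z)=\varphi(nw(z))\,e^{-w(z)^2}.$$

We have $|\varphi(x)|\le e^{(1+\xi)|\operatorname{Im}x|}$ and $|z|\le\pi e^{|\operatorname{Re}w|/\pi}$. Therefore

$$|h(z)|\le Ce^{(1+\xi)n/K}(1+|z|)^{-2}\qquad\text{on }\Omega.$$

The function $h$ is odd, real on $\mathbb R$, and continuous up to each side of the slits. Cauchy's formula, with the contour wrapped around both slits, gives for real $\theta$

$$h(\theta)=\int_\pi^\infty\frac{\theta}{\theta^2+y^2}\,\kappa(y)\,dy,\qquad\kappa(y)=\frac2\pi\lim_{t\downarrow0}\operatorname{Re}h(t+iy), \tag{14}$$

and $\|\kappa\|_{L^1}\le Ce^{(1+\xi)n/K}$.

On the real line, $|w|\le|\theta|\le|w|e^{w^2}$ and $|w'|\le1$. Hence, for $n\ge1$,

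$$|h(\theta)|\le\min\Big(1,\ n|\theta|,\ \frac1{\xi n|\theta|}\Big),\qquad|h'(\theta)|\le3n. \tag{15}$$

**Step 2: Sieving the extra poles.** The partial fraction expansion of $\tanh$ gives

$$\frac v2\Big(s(v\theta)-\frac12\Big)=\sum_{k\ge1,\ k\text{ odd}}\frac{\theta}{\theta^2+k^2y^2},\qquad v=\frac\pi y. \tag{16}$$

Only the term $k=1$ appears in (14). We remove most of the others.

Let $\Pi$ be the product of the odd primes up to $N$, and let $S$ be the set of positive integers coprime to $2\Pi$. Choose $N\ge3/\xi$, depending only on $\xi$, such that

$$\#\{k\in S:1<k\le X\}\le\xi^2X/2\qquad\text{for all }X>0. \tag{17}$$

Such an $N$ exists. Since $\prod_p(1-1/p)=0$ over the primes, some initial choice of $N$ gives (17) for all $X$ beyond some $X_0$. Enlarging $N$ past $X_0$ only shrinks $S$, and it removes every element of $(1,X_0]$.

For $j\mid\Pi$, let $m_j$ be the image of $\kappa(y)\,dy$ under $y\mapsto v=\pi/(jy)\in(0,1]$. Set

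$$m=\frac12\sum_{j\mid\Pi}\operatorname{mob}(j)\,m_j,$$

where $\operatorname{mob}$ is the Möbius function. Then $\|m\|\le\Pi\|\kappa\|_{L^1}$, as required. By (14), (16) and inclusion–exclusion,

$$f(\theta):=\int v\Big(s(v\theta)-\frac12\Big)dm=\sum_{k\in S}\int_\pi^\infty\frac{\theta\,\kappa(y)}{\theta^2+k^2y^2}\,dy=\sum_{k\in S}\frac{h(\theta/k)}k .$$

All these sums and integrals converge absolutely.

**Step 3: The remainder.** List $S\setminus\{1\}$ as $k_1<k_2<\cdots$. By (17), $k_i\ge2i/\xi^2$. Let $\theta\ne0$ and $a=n|\theta|$. By (15),

$$\frac{|h(\theta/k)|}k\le\frac{\phi(k)}\xi,\qquad\phi(k)=\min\Big(\frac1a,\frac a{k^2}\Big).$$

The function $\phi$ is nonincreasing, and $\int_0^\infty\phi=2$. Consequently

$$|f(\theta)-h(\theta)|\le\frac1\xi\sum_{i\ge1}\phi\Big(\frac{2i}{\xi^2}\Big)\le\xi .$$

At $\theta=0$ both functions vanish. By (15), we also have

$$|f'-h'|\le3n\sum_{k>N}k^{-2}\le\xi n .$$

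Finally, $h(x/n)\to\varphi(x)$ in $C^1[0,1]$. On this interval, $\varphi$ and $\varphi'$ are within $\xi^2/2$ of $\sin$ and $\cos$. Together with $|h|\le1$, this proves the three required bounds. ∎
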